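\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amssymb}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\begin{document}
\begin{center}
{\sffamily\bfseries\LARGE
A dichotomy for the approximate\\[0.3em] monotonization of the training set
}\\[1em]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the problem of finding a heaviest part of a training set that
agrees with monotonicity, when objects and replies are both partially
ordered. Let one of the two orders be restricted to a hereditary class.
We show that series-parallel orders are the only obstacle to a good
approximation. If the class omits some series-parallel order, a
deterministic polynomial algorithm achieves a ratio polylogarithmic in
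the number $n$ of objects. Otherwise no polynomial algorithm achieves
the ratio $2^{(\log n)^{1-\varepsilon}}$, unless NP has quasi-polynomial
algorithms. In particular, replies ordered as a tree admit the ratio
$O(\log^3 n)$, while replies of dimension 2 are on the hard side. The
algorithms rest on a reduction, valid for all orders, to subsets that
have a least and a greatest object.
\end{abstract}

\section{Introduction}
In many learning tasks it is known beforehand that the reply must grow
with the object. A training set of ``object--reply'' pairs may
contradict this knowledge, and one then wants to keep as much of it as
monotonicity allows. Takhanov \cite{tak} stated this task for arbitrary
partial orders as follows.

{\bf MaxCMS.} The input consists of a finite partial order $P$ of $n$
objects, a finite partial order $Q$ of replies, a map $\varphi:P\to Q$,
and rational weights $w_v\ge0$, $v\in P$. Find a subset of $P$ of
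maximum weight on which $\varphi$ is monotone.

{\bf Definition 1.} Objects $u<v$ are in \emph{conflict} if
$\varphi(u)\not\le\varphi(v)$. A set without conflicts is
\emph{acceptable}, and $\OPT$ is the largest weight of such a set. An
algorithm has \emph{ratio} $\rho\ge1$ if it always returns an acceptable
set of weight at least $\OPT/\rho$.

When $Q$ is a chain, the problem is solved exactly by network flows
\cite{fvd,tak}; see \cite{stout} for later work on this case. In general
it is NP-hard \cite{tak}. Having in mind replies with a tree structure,
Takhanov gave an algorithm with an additive error bound for the case
where $Q$ has dimension 2. This leaves the question of which orders
allow a good approximation at all. We answer it for every hereditary
class of reply orders and for every hereditary class of object orders.

{\bf Definition 2.} The \emph{disjoint sum} $A+B$ of two orders is their
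disjoint union with no comparabilities between $A$ and $B$. In the
\emph{ordinal sum} $A\oplus B$, all of $A$ is placed below all of $B$.
An order is \emph{series-parallel} if it can be built from single points
by these two operations. A class of finite orders is \emph{hereditary}
if it is closed under isomorphism and under taking induced suborders.

{\bf Theorem 1.} Let $\cC$ be a hereditary class. Consider MaxCMS with
$Q\in\cC$ and arbitrary $P$, and MaxCMS with $P\in\cC$ and arbitrary
$Q$.
\begin{itemize}
\item[(a)] If $\cC$ omits a series-parallel order with $k$ elements,
both problems have deterministic polynomial algorithms with ratio
$O\big((\log n)^{4(k-1)}\big)$.
\item[(b)] If $\cC$ contains all series-parallel orders, then for every
$\varepsilon\in(0,1)$ neither problem has a polynomial algorithm with
ratio $2^{(\log n)^{1-\varepsilon}}$, unless NP is contained in
deterministic quasi-polynomial time. Under the Exponential Time
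Hypothesis, neither has one with ratio $n^{c/\log\log n}$, where $c>0$
is an absolute constant. Both statements hold for unit weights.
\end{itemize}

Case (a) includes trees, interval orders and orders of bounded height.
Case (b) includes the orders of dimension at most 2, because every
series-parallel order is one of them \cite{vtl}.

The main work is in part (a). Its central step is Theorem 3: for
\emph{any} input, at the price of a factor $O(\log^3n)$, it is enough to
compete with the acceptable sets that have a least and a greatest
object.

\section{Training set monotonization and series-parallel orders}
This section introduces a universal sequence of series-parallel orders
and shows how to deal with ordinal sums.

We delete unused replies, so $|Q|\le n$. We assume that $n\ge2$ and
$W=\sum_vw_v>0$, the other inputs being trivial. Logarithms are binary,
$L=\lceil\log n\rceil$, and $H_k=1+\frac12+\dots+\frac1k$, with $H_0=0$.
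Subsets carry the induced order. We write $[a,b]=\{x:a\le x\le b\}$ for
an interval and call $\{x:a<x<b\}$ an open interval. The order
$\widehat P$ is $P$ with a new least element $\bot$ and a new greatest
element $\top$.

{\bf Definition 3.} A \emph{copy} of $F$ is an induced suborder
isomorphic to $F$. An order without such a copy is \emph{$F$-free}. Let
$Z_0$ be a single point, and let
\[
Z_{s+1}=(Z_s\oplus Z_s)+(Z_s\oplus Z_s).
\]

{\bf Lemma 1.} Every series-parallel order with at most $s+1$ elements
has a copy in $Z_s$.

{\bf Proof.} The order $Z_{s+1}$ contains both $Z_s+Z_s$ and
$Z_s\oplus Z_s$, so the claim follows by induction. $\square$

{\bf Lemma 2.} Let $Q=Q_1\oplus\dots\oplus Q_r$, and define $i(v)$ by
$\varphi(v)\in Q_{i(v)}$. Replace $Q$ by $Q_1+\dots+Q_r$, and replace
the order of objects by
\[
u\sqsubseteq v\iff u\le v\ \text{ and }\ i(u)\ge i(v).
\]
Then the acceptable sets do not change.

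{\bf Proof.} The relation $\sqsubseteq$ is a partial order contained in
$\le$. Let $u<v$. If $i(u)<i(v)$, the pair is in conflict in neither
input. If $i(u)>i(v)$, it is in conflict in both. If $i(u)=i(v)$, the
two conditions for a conflict coincide. $\square$

{\bf Lemma 3.} Let $P=P_1\oplus\dots\oplus P_r$. Suppose that a
polynomial algorithm has ratio $\rho$ whenever the objects are
restricted to a subset of one $P_j$. Then the ratio $2\rho$ can be
achieved on $P$ in polynomial time.

{\bf Proof.} Put $P_0=\{\bot\}$ and $P_{r+1}=\{\top\}$. Give $\bot$ a
new least reply and $\top$ a new greatest reply. Draw an arc from
$a\in P_i$ to $b\in P_k$ whenever $i<k$ and $\varphi(a)\le\varphi(b)$.
For this arc, run the algorithm on each of the sets
\[
\{v\in P_j:\varphi(a)\le\varphi(v)\le\varphi(b)\},\qquad i<j<k,
\]
and let $A(a,b)$ be the heaviest answer, or $\emptyset$ if $k=i+1$.
Along any path from $\bot$ to $\top$ the sets $A(a,b)$ are disjoint, and
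their union is acceptable by transitivity in $Q$. The digraph is
acyclic, so we can find the path with the heaviest union.

Let $S_1,\dots,S_m$ be the nonempty intersections of an optimal set with
the summands, in increasing order. Choose one object from each $S_j$
with $j$ even. With $\bot$ and $\top$ they form a path. Each $S_j$ with
$j$ odd lies in one of the sets examined for an arc of this path, and
different $j$ correspond to different arcs. So the path collects weight
at least $\rho^{-1}\sum_{j\text{ odd}}w(S_j)$. The same holds with the
parities exchanged, and one of the two sums is at least $\OPT/2$.
$\square$

\section{Hardness of MaxCMS for series-parallel orders}
We first obtain a constant gap. We then amplify it by lexicographic
powers, a classical device for independent sets \cite{gj}.

{\bf Theorem 2.} There is a constant $\gamma>1$ for which it is NP-hard,
given an input of MaxCMS and an integer $K\ge1$, to distinguish
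$\OPT\ge K$ from $\OPT\le K/\gamma$. This holds with unit weights, with
$P$ and $Q$ on the same set and $\varphi$ the identity, and with a
prescribed one of the orders $P,Q$ series-parallel.

{\bf Proof.} Let $\alpha(G)$ be the independence number of a graph $G$.
By \cite{py,almss} there are constants $\kappa$ and $\gamma_0>1$ for
which it is NP-hard, given an integer $k$ and a graph $G=(V,E)$ of
maximum degree at most $\kappa$, to distinguish $\alpha(G)\ge k$ from
$\alpha(G)\le k/\gamma_0$. Since $\alpha(G)\ge|V|/(\kappa+1)$, we may
assume $k\ge|V|/(\kappa+1)$. Then $2|E|\le\kappa(\kappa+1)k$. Recall
that inserting two new vertices into an edge increases $\alpha$ by
exactly one \cite{poljak}. Below, the two ends of each edge $e=uv$ are
taken in a fixed order.

\emph{Series-parallel replies.} The objects are the vertices of $G$ and
four new elements $a_e,b_e,c_e,d_e$ for each edge $e=uv$. Their order is
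given by
\[
u<a_e,\qquad c_e<b_e<a_e,\qquad c_e<d_e,\qquad v<d_e .
\]
Give colour 1 to the vertices and to all $b_e$, colour 2 to all $a_e$
and $c_e$, and colour 3 to all $d_e$. Arrange each colour class in a
chain according to a linear extension of $P$, and let $Q$ be the
disjoint sum of these three chains. The conflicts are exactly the
comparable pairs of different colours. They form the paths
$u,a_e,b_e,c_e,d_e,v$. Hence $\OPT=\alpha(G)+2|E|$, and we put
$K=k+2|E|$.

\emph{Series-parallel objects.} Let $P=V\oplus T$, where $V$ is an
antichain and $T$ is the disjoint sum of the chains $a_e<b_e$, $e\in E$.
In $Q$ put $x<y$ for all $x\in V$ and $y\in T$, except for the pairs
$(u,a_e)$ and $(v,b_e)$ with $e=uv$, and add no other strict relations.
The conflicts form the paths $u,a_e,b_e,v$. Hence $\OPT=\alpha(G)+|E|$,
and we put $K=k+|E|$.

In both constructions $K\le(1+\kappa(\kappa+1))k$, and the two cases
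give $\OPT\ge K$ and $\OPT\le K-(1-1/\gamma_0)k$. $\square$

{\bf Proof of Theorem 1(b).} Take an input from Theorem 2 with $N\ge2$
objects. Define orders $P^{[s]}$ and $Q^{[s]}$ on the $s$-tuples of
objects: two distinct tuples are compared, in $P$ and in $Q$
respectively, at the first coordinate where they differ. The order
$P^{[s]}$ is obtained by substituting $P^{[s-1]}$ for every point of
$P$. So it is series-parallel if $P$ is, and likewise for $Q$.

Use the identity map and unit weights. A set of tuples is acceptable if
and only if its first coordinates form an acceptable set and, for each
first coordinate, the tails form an acceptable set. By induction the new
optimum is $\OPT^s$. We have obtained $n=N^s$ objects and the gap
$\gamma^s$.

For $s=\lceil(\log N)^{1/\varepsilon}\rceil$ the number $n$ is
quasi-polynomial in $N$, and for large $N$
\[
(\log n)^{1-\varepsilon}\le s(\log N)^{-\varepsilon}<s\log\gamma .
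\]
This proves the first statement. For the second, start from a 3-CNF with
$m\ge2$ variables, so that $N\le m^C$ for a constant $C$, and take
$s=\lceil\sqrt m\rceil$. Then $n=2^{o(m)}$ and
$\log\log n\ge\frac12\log m$. Thus
$n^{c/\log\log n}\le2^{2cCs}<\gamma^s$ whenever $c<(\log\gamma)/(2C)$.
An algorithm with this ratio would decide 3-SAT in time $2^{o(m)}$.
$\square$

\section{Bounded sets and tree-ordered replies}
{\bf Definition 4.} An acceptable set is \emph{bounded} if it contains a
least and a greatest element with respect to the order of objects. The
family of bounded sets is denoted by $\cB$.

{\bf Theorem 3.} Suppose that a polynomial procedure, given any
nonnegative rational weights $y$ on $P$, returns an acceptable set of
$y$-weight at least $\rho^{-1}\max_{M\in\cB}y(M)$. Then the ratio
\[
2304\,\rho\,H_nL(L+2)=O(\rho\log^3n)
\]
can be achieved in deterministic polynomial time.

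A single bounded set may carry only a $1/n$ fraction of the optimum, so
many of them have to be combined. We do this through a linear program
that maps the objects to a normed space, in such a way that every chain
becomes a path of length at most 1.

Let $\cN$ be a family of acceptable sets that contains all singletons.
For $x\in\mathbb R^P$ put
\[
\|x\|_{\cN}=\min\Big\{\sum_{M\in\cN}z_M:\ z\ge0,\
\sum_{M\ni v}z_M\ge|x_v|\text{ for all }v\in P\Big\}.
\]
This is a norm. It satisfies $|x_v|\le\|x\|_{\cN}$, and the indicator
vector $\mathbf 1_M$ of any $M\in\cN$ has norm at most 1. The unknowns
of the program are a vector $\psi(u)\in\mathbb R^P$ and a number $t(u)$
for each $u\in\widehat P$:
\begin{equation}\label{lp}
\begin{array}{l}
\|\psi(u)-\psi(v)\|_{\cN}\le t(v)-t(u)
   \quad\text{for all }u<v\text{ in }\widehat P,\\[2pt]
\psi(\bot)=\psi(\top)=0,\quad t(\bot)=0,\quad t(\top)=1,\\[2pt]
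\sum_{v\in P}w_v\,\psi(v)_v\to\max .
\end{array}
\end{equation}
Denote its value by $\lambda(\cN)$. Every feasible solution has
$\|\psi(v)\|_{\cN}\le t(v)\le1$. One feasible solution is obtained from
a heaviest object $v$: put $\psi(v)=\frac12\mathbf 1_{\{v\}}$ and
$\psi=0$ elsewhere, and let $t$ be $\frac12$ at $v$, 1 strictly above
$v$, and 0 elsewhere. Therefore
\begin{equation}\label{range}
W/(2n)\le\lambda(\cN)\le W .
\end{equation}

{\bf Lemma 4.} $\lambda(\cB)\ge\OPT/(4H_n)$.

{\bf Proof.} Let $S$ be an optimal set and $h=H_{|S|}$. For
$u\in\widehat P$ put
\[
D(u)=\{a\in S:a\le u\},\qquad U(u)=\{b\in S:b\ge u\}.
\]
Let $\pi_A$ be the uniform distribution on $A$, with $\pi_\emptyset=0$.
For $A\subseteq B\ne\emptyset$ we have
$\|\pi_A-\pi_B\|_1\le2(|B|-|A|)/|B|$. So for all $A\subseteq B$
\begin{equation}\label{harm}
\|\pi_A-\pi_B\|_1\le2\,(H_{|B|}-H_{|A|}).
\end{equation}
Let $\mu_u$ be the product of the measures $\pi_{D(u)}$ and
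$\pi_{U(u)}$. If $\mu_u(a,b)>0$, then $a\le u\le b$, so $S\cap[a,b]$ is
bounded. Define
\[
\psi(u)=\frac1{4h}\sum_{a,b}\mu_u(a,b)\,\mathbf 1_{S\cap[a,b]},\qquad
t(u)=\frac{H_{|D(u)|}+h-H_{|U(u)|}}{2h}.
\]
The conditions at $\bot$ and $\top$ hold. If $u<v$, then
$D(u)\subseteq D(v)$ and $U(v)\subseteq U(u)$. All our measures have
mass at most 1, so (\ref{harm}) gives
\begin{align*}
\|\psi(u)-\psi(v)\|_{\cB}&\le\frac{\|\mu_u-\mu_v\|_1}{4h}\\
&\le\frac{\|\pi_{D(u)}-\pi_{D(v)}\|_1+\|\pi_{U(u)}-\pi_{U(v)}\|_1}{4h}
\le t(v)-t(u).
\end{align*}
Finally, if $v\in S$, then $\mu_v$ has mass 1 and $v\in[a,b]$ for every
pair in its support. Hence $\psi(v)_v=1/(4h)$ on $S$, and the objective
is at least $w(S)/(4h)$. $\square$

The family $\cB$ may be exponentially large. We replace it by a small
one, using the method of approximate separation in the dual program
\cite{cv}.

{\bf Lemma 5.} Under the assumption of Theorem 3, one can list in
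polynomial time a family $\cN$ of acceptable sets that contains all
singletons and has $\lambda(\cN)\ge\lambda(\cB)/(2\rho)$.

{\bf Proof.} Regard the pairs $e=(u,v)$ with $u<v$ in $\widehat P$ as
arcs. With new variables $z_{e,M}\ge0$, the constraint of (\ref{lp}) for
$e$ becomes
\[
\pm\big(\psi(u)_x-\psi(v)_x\big)\le\sum_{M\ni x}z_{e,M}\quad(x\in P),
\qquad\sum_Mz_{e,M}\le t(v)-t(u).
\]
Let $y^{\pm}_{e,x}\ge0$ and $f_e\ge0$ be the corresponding dual
variables. For a function $g$ on arcs, let $\partial g(u)$ be its sum
over the arcs leaving $u$ minus its sum over the arcs entering $u$. Let
$|f|$ be the sum of $f$ over the arcs entering $\top$. The dual program
minimizes $|f|$ subject to
\begin{align}
&\partial f(u)=0,\qquad
\partial(y^+_{\cdot,x}-y^-_{\cdot,x})(u)=w_x\mathbf 1_{\{x\}}(u)
&&(u,x\in P),\label{flow}\\
&\sum_{x\in M}(y^+_{e,x}+y^-_{e,x})\le f_e
&&(\text{all }e,\ M\in\cN).\label{cap}
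\end{align}

Fix $\beta>0$ and test a point $(f,y^+,y^-)$ as follows. First check
nonnegativity, (\ref{flow}) and $|f|\le\beta$. Then, for each arc $e$,
call the procedure with the weights $y^+_{e,x}+y^-_{e,x}$ and check
(\ref{cap}) for the set that it returns. Report a violated inequality if
one is found, and accept the point otherwise. If the point is accepted,
then $(\rho f,y^+,y^-)$ is dual feasible for $\cB$, and so
$\lambda(\cB)\le\rho\beta$.

Run the ellipsoid method with this test. The reported inequalities have
polynomial encoding length. So after polynomially many steps either a
point is accepted, or the inequalities reported so far have no common
solution \cite[Chapter 6]{gls}. In the second case let $\cN$ consist of
the returned sets and the singletons. By duality $\lambda(\cN)>\beta$.

Do this for $\beta=W,W/2,W/4,\dots$ until the second case occurs. By
(\ref{range}) it does not occur for $\beta=W$, and it occurs after
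$O(\log(n\rho))$ runs. The preceding run accepted a point, so for the
last $\beta$ we have $\lambda(\cB)\le2\rho\beta<2\rho\lambda(\cN)$.
$\square$

The next lemma is a standard decomposition of a metric space by ball
growing \cite{awe,bartal}, made deterministic by reweighting (compare
\cite{ccggp}). We prove it in the form that we need.

{\bf Lemma 6.} Given a pseudometric $d$ on $P$ and $\Delta>0$, one can
construct in polynomial time $4L$ families, each consisting of disjoint
subsets of $P$ called clusters, such that:
\begin{itemize}
\item[(i)] every cluster has a centre at distance at most $\Delta$ from
all its points;
\item[(ii)] points in different clusters of one family are at distance
greater than $\delta=\Delta/(12L)$;
\item[(iii)] every point is covered by at least half of the families.
\end{itemize}

{\bf Proof.} Give every point mass 1 and perform $4L$ rounds. The total
mass will never exceed $4^L$.

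A round starts with $R=P$. While $R\ne\emptyset$, choose $c\in R$ and
put $B_k=\{v\in R:d(c,v)\le k\delta\}$. Since $(8/7)^{12L}>4^L$, there
is a $k$ with $0\le k<12L$ for which the mass of $B_{k+1}$ is at most
$8/7$ of the mass of $B_k$. Make $B_k$ a cluster with centre $c$, and
remove $B_{k+1}$ from $R$. The resulting family satisfies (i) and (ii),
and leaves at most $1/8$ of the mass uncovered. Finish the round by
doubling the masses of the uncovered points.

The total mass is always at most $n(9/8)^{4L}\le4^L$, as promised. In
particular no mass is doubled more than $2L$ times, which is (iii).
$\square$

To round (\ref{lp}) we approach $\psi(v)$ through the centres of smaller
and smaller clusters. Such sequences of centres are familiar from
oblivious routing \cite{ghr,racke}. Here they are combined with a narrow
window of values of $t$. At scale $2^{-j}$ the window keeps only about a
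$2^{-j}/L$ fraction of the objects. But the step between two centres has
norm $O(2^{-j})$, so it can be magnified about $2^j$ times, and the two
effects cancel up to the factor $L$.

{\bf Lemma 7.} Given the list $\cN$, one can find in polynomial time an
acceptable set of weight at least $\lambda(\cN)/(288L(L+2))$.

{\bf Proof.} Find an optimal solution $(\psi,t)$ of (\ref{lp}), and
compute $d(u,v)=\|\psi(u)-\psi(v)\|_{\cN}$ by linear programming. Put
$J=L+2$ and $\delta_j=2^{-j}/(12L)$. For $j=1,\dots,J$ apply Lemma 6
with $\Delta=2^{-j}$, and choose one of its families $\mathcal F_j$
uniformly at random, independently for different $j$. Let $\mathcal F_0$
have the single cluster $P$, with centre $\bot$.

If $v$ is covered by $\mathcal F_j$, let $c_j(v)\in\mathbb R^P$ be the
value of $\psi$ at the centre of its cluster. Then
$\|c_j(v)-\psi(v)\|_{\cN}\le2^{-j}$, also for $j=0$. Put
\[
m_j(v)=\mathbb E\big[\,c_j(v)_v\mid v\text{ is covered by }\mathcal F_j\,\big].
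\]
We have $m_0(v)=0$ and $m_J(v)\ge\psi(v)_v-2^{-J}$.

Fix $j\ge1$. A \emph{cell} is a nonempty intersection of a cluster of
$\mathcal F_j$ with a cluster of $\mathcal F_{j-1}$. Points of different
cells are at distance greater than $\delta_j$. On a cell $C$ the vector
$x^C=c_j(v)-c_{j-1}(v)$ does not depend on $v\in C$, and
$\|x^C\|_{\cN}\le3\cdot2^{-j}$. Multiply by $2^j/3$ the coefficients
$z_M$ that attain this norm. Their sum becomes at most 1, so there is a
random set $M_C\in\cN\cup\{\emptyset\}$ with
\[
\Pr[v\in M_C]\ge\frac{2^j}3\,|x^C_v|\qquad\text{for all }v .
\]
Partition $[0,1]$ into $1/\delta_j$ intervals of length $\delta_j$, and
choose one of them, $I$, uniformly and independently of the other
choices. Define
\[
A_j=\bigcup_C\{v\in C\cap M_C:\ t(v)\in I\}.
\]

The set $A_j$ is acceptable. Indeed, if $u<v$ belong to it, then
$d(u,v)\le t(v)-t(u)\le\delta_j$. So $u$ and $v$ lie in the same cell
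$C$, and hence in the same acceptable set $M_C$.

An object $v$ is covered by both $\mathcal F_j$ and $\mathcal F_{j-1}$
with probability at least $1/4$. The two families are independent, so on
this event the conditional expectation of $c_j(v)_v-c_{j-1}(v)_v$ is
$m_j(v)-m_{j-1}(v)$. Consequently
\[
\Pr[v\in A_j]\ge\delta_j\cdot\frac14\cdot\frac{2^j}3\,
|m_j(v)-m_{j-1}(v)|\ge\frac{m_j(v)-m_{j-1}(v)}{144L}.
\]
Multiply by $w_v$ and sum over $v$ and $j$. By (\ref{range}) we have
$2^{-J}W\le W/(4n)\le\lambda(\cN)/2$, so
\[
\sum_{j=1}^J\mathbb E\,w(A_j)\ge\frac{\lambda(\cN)-2^{-J}W}{144L}
\ge\frac{\lambda(\cN)}{288L}.
\]
Thus some outcome of some $A_j$ has the required weight.

To find such a set deterministically, try all choices of $j$,
$\mathcal F_j$, $\mathcal F_{j-1}$ and $I$. There are polynomially many.
For each cell $C$ take the member of $\cN$ that has the heaviest
intersection with $\{v\in C:t(v)\in I\}$. The union of these
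intersections is acceptable by the same argument, and we return the
heaviest union. $\square$

{\bf Proof of Theorem 3.} Lemmas 4, 5 and 7 lose the factors $4H_n$,
$2\rho$ and $288L(L+2)$. $\square$

{\bf Theorem 4.} If every interval of $Q$ has width at most $b$, then
MaxCMS has a deterministic polynomial algorithm with ratio
$O(b\log^3n)$. In particular, the ratio is $O(\log^3n)$ when the Hasse
diagram of $Q$ is a forest.

{\bf Proof.} The replies of a bounded set lie in one interval of $Q$.
Partition every interval into at most $b$ chains by Dilworth's theorem.
For each chain, solve the problem exactly on the objects with replies in
that chain \cite[Theorem 5]{tak}, and return the best answer. This
procedure satisfies the assumption of Theorem 3 with $\rho=b$. If the
Hasse diagram is a forest, every interval is a chain. $\square$

\section{MaxCMS with a forbidden series-parallel order}
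Lemmas 2 and 3 let us pass from an ordinal sum to its summands, and
Theorem 3 lets us pass from an order to its intervals. We now show that
these two steps suffice to go from $Z_{s+1}$-free orders to $Z_s$-free
orders.

The first half of the next proof finds an interval order inside the
given order. Dujmovi\'c, Joret and Wood \cite{djw} did this, by a
different argument, for orders without two long incomparable chains. The
second half uses the usual grouping of intervals by repeated halving, as
in \cite{aks}.

{\bf Theorem 5.} Fix $s\ge0$. A $Z_{s+1}$-free order $T$ with at most
$n$ elements can be partitioned in polynomial time into at most
$12(L+2)$ parts with the following property. Each part is an ordinal
sum, and within each summand all open intervals are $Z_s$-free.

{\bf Proof.} For nonempty sets write $X<Y$ if $x<y$ for all $x\in X$ and
$y\in Y$. Put $F=Z_s\oplus Z_s$. Since $T$ is $(F+F)$-free,
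\begin{equation}\label{touch}
\text{any two copies }X,Y\text{ of }F\text{ have }x\in X,\ y\in Y
\text{ with }x\le y\text{ or }y\le x .
\end{equation}
Take a longest sequence $X_1<\dots<X_r$ of copies of $F$, where $r=0$ is
allowed. There are polynomially many copies, so this is a longest path
problem in an acyclic digraph. For $q\in T$ define
\begin{align*}
\lo(q)&=\max\big(\{0\}\cup\{i:x\le q\text{ for some }x\in X_i\}\big),\\
\hi(q)&=\min\big(\{r+1\}\cup\{i:q\le x\text{ for some }x\in X_i\}\big).
\end{align*}
The sequence is increasing, so $\lo(q)\le\hi(q)$, and
\begin{equation}\label{sep}
\hi(q)<\lo(q')\ \Longrightarrow\ q<q'.
\end{equation}
For $0\le i\le r+1$ let $T_i=\{q:\lo(q)\le i\le\hi(q)\}$.

We claim that $T_i$ contains no sequence $Y_1<\dots<Y_6$ of copies of
$F$. Suppose that it does. If $i+2\le r$, apply (\ref{touch}) to
$X_{i+1}$ and $Y_6$. The case $x\le y$ would give $\lo(y)\ge i+1$. So
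$y\le x$, and therefore $Y_5<X_{i+2}$. If $i-2\ge1$, apply (\ref{touch})
to $X_{i-1}$ and $Y_1$. The case $y\le x$ would give $\hi(y)\le i-1$. So
$x\le y$, and therefore $X_{i-2}<Y_2$. Now take the $X_j$ with
$j\le i-2$, then $Y_2,Y_3,Y_4,Y_5$, then the $X_j$ with $j\ge i+2$. This
is an increasing sequence of at least $r-3+4$ copies of $F$, contrary to
the choice of $r$.

By the claim, an increasing sequence of copies of $Z_s$ in $T_i$ has
length at most 11. For $q\in T_i$ let $h_i(q)\in\{0,\dots,11\}$ be the
largest length of such a sequence in $\{p\in T_i:p\le q\}$. It too is
computed by longest paths. A copy of $Z_s$ in $T_i$ that lies strictly
between $p\in T_i$ and $q\in T_i$ can be appended to any sequence
counted by $h_i(p)$, and so forces $h_i(q)>h_i(p)$. Hence in any subset
of $T_i$ on which $h_i$ is constant, all open intervals are $Z_s$-free.

For each $q$ choose an integer $i(q)\in[\lo(q),\hi(q)]$ such that
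$i(q)+1$ is divisible by the highest possible power of two, say
$2^{\nu(q)}$. Since $r+2\le2n$, we have $0\le\nu(q)\le L+1$. Partition
$T$ according to the pair $\big(\nu(q),h_{i(q)}(q)\big)$. This gives at
most $12(L+2)$ parts.

Let $q,q'$ lie in one part, with common exponent $\nu$, and let
$i(q)<i(q')$. The numbers $i(q)+1$ and $i(q')+1$ are distinct odd
multiples of $2^\nu$. So there is an $m$ with $i(q)<m<i(q')$ such that
$2^{\nu+1}$ divides $m+1$. By the maximality of $\nu$ we get
$\hi(q)<m<\lo(q')$, and (\ref{sep}) gives $q<q'$. Thus the part is the
ordinal sum of its subsets with a common value of $i(q)$. Each of these
lies in one $T_i$ and has constant $h_i$. $\square$

{\bf Theorem 6.} Fix $s\ge0$. If $Q$ is $Z_s$-free, or if $P$ is
$Z_s$-free, then MaxCMS has a deterministic polynomial algorithm with
ratio $\rho_s=O\big((\log n)^{4s}\big)$.

{\bf Proof.} We use induction on $s$. Only the empty order is
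$Z_0$-free, so $\rho_0=1$. Suppose that both algorithms are available
for $s$. All inputs that arise below have at most $n$ objects.

\emph{Let $Q$ be $Z_{s+1}$-free.} Partition $Q$ by Theorem 5. For each
part we treat the objects with replies in that part, and we return the
best answer. This loses a factor $12(L+2)$. By Lemma 2 we may replace
the part by the disjoint sum $Q'$ of its summands, changing the order of
objects accordingly. Every open interval of $Q'$ lies in one summand and
is $Z_s$-free.

In the new input, the replies of a bounded set lie in an interval
$[p,q]$ of $Q'$. So the set is covered by $\varphi^{-1}(p)$,
$\varphi^{-1}(q)$ and the preimage of an open interval. Given weights
$y$, run the algorithm for $s$ on the preimage of every open interval of
$Q'$. Return the heaviest among these answers and the sets
$\varphi^{-1}(p)$, $p\in Q'$, all of which are acceptable. This
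procedure satisfies the assumption of Theorem 3 with $\rho=\rho_s+2$.

\emph{Let $P$ be $Z_{s+1}$-free.} Partition $P$ by Theorem 5 and treat
the parts separately, again losing a factor $12(L+2)$. By Lemma 3, at
the price of a factor 2, it is enough to treat a subset $P'$ of one
summand. Every open interval of $P'$ is $Z_s$-free. A bounded set in
$P'$ is covered by two singletons and one open interval. Given weights
$y$, run the algorithm for $s$ on every open interval of $P'$, and
return the heaviest among these answers and the singletons. Again
Theorem 3 applies with $\rho=\rho_s+2$.

In both cases we may take
\[
\rho_{s+1}=24(L+2)\cdot2304\,H_nL(L+2)\,(\rho_s+2)=O(\log^4n)\,\rho_s .
\]
Each level of the recursion makes polynomially many calls to the next
one, with weights of polynomial length. The depth is constant, so the
total time is polynomial. $\square$

{\bf Proof of Theorem 1(a).} By Lemma 1 the omitted order has a copy in
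$Z_{k-1}$. Since $\cC$ is hereditary, all its members are
$Z_{k-1}$-free, and Theorem 6 applies. $\square$

\section{Conclusion}
We compare these bounds with the earlier guarantees. The removed objects
form a vertex cover of the conflict graph, so their weight can be
approximated within a factor 2 \cite{hoch}. This says nothing about the
kept weight once $\OPT\le W/2$. For replies of dimension 2, the bound of
\cite[Theorem 10]{tak} allows an additive error of up to $W/4$. It gives
no ratio when the optimum is a small fraction of $W$. A partition of $Q$
into chains gives a ratio equal to the width of $Q$. For a rooted tree
this is the number of leaves, which may be linear in $n$. Theorem 4
gives $O(\log^3n)$ for every tree and every level of noise. For nearly
consistent data, or for small width, the earlier guarantees remain the
better ones.

Theorem 1 also shows that treating trees as orders of dimension 2 loses
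too much. Dimension 2 already excludes every polylogarithmic ratio,
under the stated assumption. On the other hand, the orders of height 2
have unbounded dimension, and Theorem 4 applies to them with $b=1$.

We do not claim that the powers of the logarithm are optimal, and the
degree of the running time in Theorem 6 grows with $s$. We also leave
open the classification in which the object order and the reply order
are restricted at the same time.

\end{document}
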